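\documentclass[11pt]{article}
\usepackage[square,numbers,sort]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\MoM}{\mathrm{MoM}_L^N}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{ass}{A\hspace{-3pt}}

\begin{document}

\title{Median of Means Principal Component Analysis:\\ A Short Proof by Successive Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Median of Means Principal Component Analysis (MoMPCA) fits a subspace by minimizing the median of the reconstruction errors over blocks of data. Paul, Chakraborty and Das proved dimension-free concentration and excess risk bounds for it in a separable Hilbert space, assuming a fourth moment for the inliers and nothing about the values of the outliers. Their proof uses smoothing, bounded differences, symmetrization, contraction and a Rademacher complexity estimate. We give a short, self-contained proof that uses none of these. It projects a point successively onto half-spaces defined by the blocks, multiplies the resulting inequalities, and applies Markov's inequality to the product. The theorem is recovered in full, with a smaller constant. The same argument gives a tail bound at every confidence level and a bound in expectation.
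\end{abstract}

\section{Introduction}
\label{sec:introduction}

Principal component analysis (PCA) summarizes points $x_1,\dots,x_N$ of a Hilbert space by the $d$-dimensional subspace $V$ that minimizes
\[
\frac1N\sum_{i=1}^N \xi_V(x_i),\qquad \xi_V(x)=\|x-\Pi_Vx\|^2,
\]
where $\Pi_V$ is the orthogonal projector onto $V$. One distant observation can dominate this average. Paul, Chakraborty and Das \cite{pcd} therefore split the sample into $L$ blocks and minimize the median of the $L$ block averages. Their main result \cite[Theorems 2 and 3]{pcd} concerns the case where $L$ exceeds $2+\eta$ times the number of outliers. It says that this median approximates the true risk, uniformly in $V$, to within a multiple of $\sqrt{\mu_4(L+d)/N}$, except with probability exponentially small in $L$. Here $\mu_4$ is the fourth moment of the norm of an inlier. An excess risk bound of the same order follows.

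The difficulty is the uniformity in $V$, which \cite{pcd} obtains from empirical process theory. This paper obtains it from the geometry of nearest points. Our contributions are the following.
\begin{itemize}
\item We prove a Chebyshev-type bound on the probability that $k$ independent affine functions are all large at a common point of a convex set (Lemma \ref{lem}). The proof needs only the nearest-point inequality and the Cauchy--Schwarz, AM--GM and Markov inequalities.
\item A union bound then gives the theorem of \cite{pcd}, for every $\eta>0$, with the stated probability and less than half the stated constant (Theorems \ref{th:tail} and \ref{th:main}). No result on concentration of measure or empirical processes is invoked.
\item For a fixed $L$, the bound holds at all confidence levels. Hence it also controls the expected excess risk (Corollary \ref{cor}).
\end{itemize}

Section \ref{formulation} recalls the estimator. Section \ref{theory} contains the assumptions and all proofs, and Section \ref{conclusion} concludes.

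\textbf{Notations:} We write $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$ and $Qg=\int g\,dQ$. The space $\Hilbert$ is a real separable Hilbert space, and $\cV_d$ is the set of its $d$-dimensional subspaces. The Hilbert--Schmidt operators on $\Hilbert$ form a separable Hilbert space $HS(\Hilbert)$, in which all norms and inner products of operators are taken. For the operator $x\otimes x:y\mapsto\langle x,y\rangle x$ and for $V\in\cV_d$,
\[
\langle A,x\otimes x\rangle=\langle Ax,x\rangle,\qquad \|x\otimes x\|=\|x\|^2,\qquad \|\Pi_V\|^2=d .
\]

\subsection{Related Works}

The proof in \cite{pcd} follows a scheme used by Lugosi and Mendelson \cite{lm-vector,lm-norms} for mean estimation and by Lecu\'e, Lerasle and Mathieu \cite{llm} for Median of Means (MoM) minimizers. It is the simplest earlier route to the theorem that we know. One counts the deviating blocks, replaces each indicator by a Lipschitz function, and bounds its mean by Chebyshev's inequality. One then applies the bounded differences inequality to the supremum, symmetrizes over blocks, and removes the Lipschitz function by the contraction principle. A second symmetrization, over observations, leaves a Rademacher complexity to be estimated. This scheme covers general function classes, as do the results of \cite{minsker-uniform,hp}. Other approaches to dimension-free bounds, through the geometric median \cite{minsker-geometric} or PAC-Bayesian inequalities \cite{cg}, were developed for different estimators.

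Our proof borrows three ideas. Successive projection onto half-spaces is the relaxation method of Agmon \cite{agmon} and Motzkin and Schoenberg \cite{ms}. Its analysis by telescoping squared distances is familiar from the passive-aggressive variant of the perceptron \cite{pa}. Next, Rakhlin and Sridharan \cite{rs} derive tail bounds by replacing a supremum with the predictable iterates of an online algorithm. Theirs is the closest method to ours, though they combine an additive regret bound with exponential martingale inequalities. Finally, a union bound over majorities is the standard treatment of a single median; see \cite{lpt} and \cite[Theorem 3.4]{achlz} for related moment bounds. Regret bounds have also been used for heavy-tailed mean estimation in \cite{hlz}, where they serve to analyze reweighting algorithms. The step that we have not seen elsewhere is the product inequality \eqref{eq:product}, which joins the three ideas using second moments alone.

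\subsection{Motivation}

For a fixed $V$, the median is far from the true risk only if many uncontaminated blocks, say $k$, err in the same direction. Chebyshev's inequality and independence make the probability of this exponentially small in $k$. One could get uniformity by taking the supremum over $V$ within each block, but this gives the rate $\sqrt{Ld/N}$ instead of $\sqrt{(L+d)/N}$. It ignores the fact that the \emph{same} $V$ must be responsible for all $k$ errors.

To use that fact, we reveal the blocks one at a time and keep a guess for $\Pi_V$. Each block is independent of the current guess, so its error there has a small second moment. We then move the guess until the block does err. Every move brings the guess closer to $\Pi_V$, and the squared lengths of all $k$ moves add up to at most $\|\Pi_V\|^2=d$. The cost $d$ is thus shared among the blocks.

\section{The Median of Means Objective}
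\label{formulation}

Let $N>L$, and let $B_1,\dots,B_L$ be disjoint subsets of $[N]$ of size $B=\lfloor N/L\rfloor\ge N/(2L)$. Leftover observations are discarded. We treat the blocks as fixed; if they are drawn independently of the data, we condition on them. With $P_{B_\ell}g=B^{-1}\sum_{i\in B_\ell}g(x_i)$, put
\[
\MoM(g)=\operatorname{Median}\big(P_{B_1}g,\dots,P_{B_L}g\big).
\]
For even $L$, one may take the lower median, the upper median or their average. In every case, at least $\lceil L/2\rceil$ of the values are no smaller than the median, and at least $\lceil L/2\rceil$ are no larger. The MoMPCA estimate $\hat V_d$ is a minimizer of $\MoM(\xi_V)$ over $V\in\cV_d$. As in \cite{pcd}, statements about $\hat V_d$ presuppose a measurable minimizer. It need not be unique.

\section{Theoretical Properties}
\label{theory}

\subsection{Assumptions and Setup}

The indices are divided into inliers and outliers, $[N]=\I\cup\cO$. The assumptions are those of \cite{pcd}, except that we do not need the inliers to have mean zero.

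\begin{ass}\label{a1}
The inliers $x_i$, $i\in\I$, are independent with a common law $P$ on $\Hilbert$.
\end{ass}
\begin{ass}\label{a2}
$\mu_4=\int\|x\|^4\,dP<\infty$.
\end{ass}
\begin{ass}\label{a3}
$L>(2+\eta)|\cO|$ for some $\eta>0$.
\end{ass}

The outliers may depend on each other and on the inliers in any way. Define the uniform deviation and the excess risk by
\[
\Delta=\sup_{V\in\cV_d}\big|\MoM(\xi_V)-P\xi_V\big|,\qquad
\mathfrak R(\hat V_d)=P\xi_{\hat V_d}-\inf_{V\in\cV_d}P\xi_V .
\]
The expression under the supremum is continuous in $\Pi_V\in HS(\Hilbert)$, so $\Delta$ is measurable by separability. For every $V\in\cV_d$ we have
$P\xi_{\hat V_d}\le\MoM(\xi_{\hat V_d})+\Delta\le\MoM(\xi_V)+\Delta\le P\xi_V+2\Delta$.
This gives the usual reduction
\begin{equation}\label{eq:risk}
\mathfrak R(\hat V_d)\le2\Delta .
\end{equation}

We use one fact about Hilbert spaces. A nonempty closed convex set $S$ has a continuous nearest-point map $\pi_S$, and $\langle y-\pi_Sy,\,a-\pi_Sy\rangle\le0$ for all $y$ and all $a\in S$. Equivalently,
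\begin{equation}\label{eq:proj}
\|\pi_Sy-a\|^2\le\|y-a\|^2-\|y-\pi_Sy\|^2\qquad(a\in S).
\end{equation}

\subsection{A Bound on Simultaneous Deviations}

\begin{lemma}\label{lem}
Let $K$ be a closed convex subset of a real separable Hilbert space, with $0\in K$. Let $f_j(a)=b_j+\langle z_j,a\rangle$, $j\in[k]$, where the random pairs $(b_j,z_j)$ are independent. Suppose that
\[
\E\|z_j\|^2\le s^2\qquad\text{and}\qquad \E f_j(a)^2\le s^2\qquad\text{for all }j\in[k],\ a\in K .
\]
For $d,\epsilon>0$, let $E$ be the event that some $a\in K$ with $\|a\|^2\le d$ satisfies $f_j(a)>\epsilon$ for all $j\in[k]$. Then
\[
\sP(E)\le\left(\frac{2s^2}{\epsilon^2}\Big(1+\frac dk\Big)\right)^{k}.
\]
\end{lemma}

\begin{proof}
The event $E$ is measurable, being an open condition on the pairs $(b_j,z_j)$. Start from $a_0=0$. To obtain $a_j$, project $a_{j-1}$ onto $H_j=\{f_j\ge\epsilon\}$, moving it a distance $r_j$, and then project the result onto $K$. Explicitly,
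\[
r_j=\frac{(\epsilon-f_j(a_{j-1}))_+}{\|z_j\|},\qquad a_j=\pi_K\Big(a_{j-1}+r_j\frac{z_j}{\|z_j\|}\Big).
\]
If $z_j=0$, set $r_j=0$ and $a_j=a_{j-1}$. On $E$ this agrees with the description by projections, because $H_j$ is then the whole space.

Let $W_j=f_j(a_{j-1})^2+\|z_j\|^2$. The point $a_{j-1}$ lies in $K$ and is a measurable function of $f_1,\dots,f_{j-1}$. By independence, $\E[W_j\mid f_1,\dots,f_{j-1}]\le2s^2$, and therefore
\begin{equation}\label{eq:mean}
\E\prod_{j=1}^kW_j\le(2s^2)^k .
\end{equation}

Now suppose that $E$ occurs, and let $a$ be a point as in its definition. Since $a$ lies in both $H_j$ and $K$, two applications of \eqref{eq:proj} give $\|a_j-a\|^2\le\|a_{j-1}-a\|^2-r_j^2$. Summing over $j$, we get $\sum_jr_j^2\le\|a\|^2\le d$. Also, by the choice of $r_j$ and Cauchy--Schwarz,
\[
\epsilon\le f_j(a_{j-1})+r_j\|z_j\|\le\sqrt{(1+r_j^2)\,W_j}.
\]
Square these $k$ inequalities, multiply them, and use the AM--GM inequality. On $E$, this yields
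\begin{equation}\label{eq:product}
\epsilon^{2k}\le\prod_{j=1}^k(1+r_j^2)\prod_{j=1}^kW_j\le\Big(1+\frac dk\Big)^k\prod_{j=1}^kW_j .
\end{equation}
Markov's inequality and \eqref{eq:mean} finish the proof.
\end{proof}

\subsection{Uniform Concentration Bounds}

Call a block \emph{clean} if it contains no outlier, and put
\[
k=\lceil L/2\rceil-|\cO|,\qquad \rho=\frac Lk\sqrt{\frac{\mu_4(k+d)}{N}} .
\]
By A\ref{a3}, $k\ge1$. Any $\lceil L/2\rceil$ blocks include at least $k$ clean ones, and we apply Lemma \ref{lem} to these.

\begin{theorem}\label{th:tail}
Assume A\ref{a1}--A\ref{a3} and $N>L$. For every $\epsilon>0$,
\[
\sP(\Delta>\epsilon)\le2\left(\frac{4e\rho^2}{\epsilon^2}\right)^k .
\]
\end{theorem}

\begin{proof}
For $A\in HS(\Hilbert)$, let $g_A(x)=\|x\|^2-\langle A,x\otimes x\rangle$, so that $\xi_V=g_{\Pi_V}$. The set
\[
K=\{A\in HS(\Hilbert):\ 0\le g_A(x)\le\|x\|^2\text{ for all }x\in\Hilbert\}
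\]
is closed and convex, and it contains $0$ and every $\Pi_V$, $V\in\cV_d$. For a clean block $B_\ell$, the function $f_\ell(A)=(P_{B_\ell}-P)g_A$ is affine in $A$, with gradient $z_\ell=-(P_{B_\ell}-P)(x\otimes x)$. These functions are independent. Both $f_\ell(A)$ and $z_\ell$ are averages of $B$ independent centered terms, so for $A\in K$,
\[
\E f_\ell(A)^2\le\frac{Pg_A^2}{B}\le\frac{\mu_4}B,\qquad
\E\|z_\ell\|^2\le\frac{P\|x\otimes x\|^2}{B}=\frac{\mu_4}B .
\]

If $\Delta>\epsilon$, there are a subspace $V\in\cV_d$, a sign $\sigma\in\{-1,1\}$ and a set $J$ of $k$ clean blocks such that $\sigma f_\ell(\Pi_V)>\epsilon$ for all $\ell\in J$. The pair $(\sigma,J)$ can be chosen in at most $2\binom Lk\le2(eL/k)^k$ ways. Since $\|\Pi_V\|^2=d$, we may apply Lemma \ref{lem} to $(\sigma f_\ell)_{\ell\in J}$ for each choice, with $s^2=\mu_4/B\le2L\mu_4/N$. The union bound gives
\[
\sP(\Delta>\epsilon)\le2\left(\frac{eL}{k}\cdot\frac{4L\mu_4}{N\epsilon^2}\cdot\frac{k+d}{k}\right)^k=2\left(\frac{4e\rho^2}{\epsilon^2}\right)^k.\qedhere
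\]
\end{proof}

The result of \cite{pcd} follows by choosing one value of $\epsilon$. Theorems 2 and 3 of that paper are the two inequalities below, with $C_\eta$ replaced by
\[
C=2\max\left\{\sqrt{\frac{8(4+\eta)}{\eta}},\frac{16(4+\eta)}{\eta}\right\}=\frac{32(4+\eta)}{\eta}>2C_\eta .
\]

\begin{theorem}\label{th:main}
Assume A\ref{a1}--A\ref{a3} and $N>L$, and let $C_\eta=16(2+\eta)/\eta$. With probability at least $1-2e^{-2L\left(\frac2{4+\eta}-\frac{|\cO|}L\right)^2}$, both of the following hold:
\begin{align*}
\sup_{V\in\cV_d}\big|\MoM(\xi_V)-P\xi_V\big|&\le C_\eta\sqrt{\mu_4}\left(\sqrt{\frac LN}+\frac{\sqrt{d|\I|}}N\right),\\
\mathfrak R(\hat V_d)&\le2C_\eta\sqrt{\mu_4}\left(\sqrt{\frac LN}+\frac{\sqrt{d|\I|}}N\right).
\end{align*}
\end{theorem}

\begin{proof}
Letting $\epsilon\downarrow2e\rho$ in Theorem \ref{th:tail} gives $\sP(\Delta>2e\rho)\le2e^{-k}$. It remains to compare constants.

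Let $\delta=\frac2{4+\eta}-\frac{|\cO|}L$. Since $\frac{|\cO|}L<\frac1{2+\eta}<\frac2{4+\eta}$, we have $0<\delta<\frac12-\frac{|\cO|}L$. Thus $2\delta\le1$ and $L\delta\le k$, so that $e^{-k}\le e^{-2L\delta^2}$.

Next, $k/L\ge\frac12-\frac1{2+\eta}=\frac{\eta}{2(2+\eta)}$. Moreover, $k\le L$ and $|\I|\ge N-L/2\ge N/2$. Hence
\[
2e\rho\le2e\cdot\frac{2(2+\eta)}\eta\cdot\sqrt{2\mu_4}\left(\sqrt{\frac LN}+\frac{\sqrt{d|\I|}}N\right).
\]
As $4\sqrt2\,e<16$, the first inequality follows. The second follows from \eqref{eq:risk}.
\end{proof}

\subsection{Consequences for Real Vector Spaces}

Theorem \ref{th:tail} holds for every $\epsilon$, so it can be integrated. This recovers the rate and the consistency statement of \cite[Corollary 1]{pcd} without the hypothesis $L\to\infty$.

\begin{corollary}\label{cor}
Assume A\ref{a1}--A\ref{a3} and $N>L$. Then $\E\,\mathfrak R(\hat V_d)\le20\rho$. In particular, if $\Hilbert=\mathbb R^p$, $\mu_4=O(p^2)$ and $\eta$ is fixed, then
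\[
\E\,\mathfrak R(\hat V_d)=O\left(p\sqrt{\frac{L+d}N}\right),
\]
which tends to zero when $p^2(L+d)=o(N)$.
\end{corollary}

\begin{proof}
For $u\ge0$ we have $\min\{1,2u^k\}\le\min\{1,2u\}$. Theorem \ref{th:tail} therefore gives
\[
\E\Delta\le\int_0^\infty\min\{1,8e\rho^2/\epsilon^2\}\,d\epsilon=2\sqrt{8e}\,\rho\le10\rho .
\]
Now use \eqref{eq:risk}, together with $k\le L$ and $L/k\le2(2+\eta)/\eta$.
\end{proof}

\textbf{Remark: Adaptive Outliers.} Suppose that an adversary inspects an i.i.d.\ sample and the blocks, and then chooses which $|\cO|$ observations to replace, the number $|\cO|$ being fixed. Define $f_\ell$ from the original sample, for every $\ell\in[L]$. The union bound in Theorem \ref{th:tail} already allows for all $\binom Lk$ sets of blocks, so the results hold unchanged.

\textbf{Remark: Mean Estimation.} Lemma \ref{lem} also gives the estimate that underlies sub-Gaussian mean estimation in Hilbert space \cite{lm-vector,lm-norms}. In place of A\ref{a2}, let $P$ have mean $m$ and a covariance operator with trace $T<\infty$ and largest eigenvalue $\lambda>0$. Take $d=T/\lambda$, let $K$ be the ball of radius $\sqrt d$ about the origin of $\Hilbert$, and put $f_\ell(a)=\langle a,P_{B_\ell}x-m\rangle/\sqrt d$. The lemma applies with $s^2=\lambda/B$. The same union bound shows that, with probability at least $1-2e^{-k}$,
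\[
\sup_{\|v\|\le1}\big|\MoM(\langle v,\cdot\rangle)-\langle v,m\rangle\big|\le\frac{2eL}{k}\sqrt{\frac{T+k\lambda}N}.
\]

\section{Conclusion}
\label{conclusion}

The guarantees for MoMPCA follow from one product inequality and a union bound. The argument uses the fact that the reconstruction error is an affine function of $\Pi_V$ in a Hilbert space, so it does not replace the Rademacher method for arbitrary function classes. Like the theorem of \cite{pcd}, the excess risk bound concerns a minimizer of the MoM objective. It makes no claim about the convergence of the gradient iteration used to search for one.

\end{document}
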